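# The query complexity of learning an arbitrary finite group-structured environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent has $k$ actions that generate an unknown finite group $G$, and it can only tell whether two states are equal. We count its *experiments*, each consisting of an action sequence of any length followed by one observation. For every finite group we determine how many experiments are needed to learn the environment, in the worst case over the choice of actions. If $k$ exceeds the minimal number of generators of $G$, the answer is $\sqrt{\beta(G)}$, up to a factor polynomial in $k$ and $\log|G|$. Here $\beta(G)$ is the largest number of $G$-equivariant homomorphisms from an abelian minimal normal subgroup into $G$, or $1$ if there is no such subgroup.

If $|G|$ is known, then $(\sqrt{\beta(G)}+p)\cdot\mathrm{poly}(k,\log|G|)$ black-box group operations suffice, where $p\le\beta(G)$ is the largest prime dividing the order of an abelian normal subgroup. These bounds ignore computation time and use the classification of finite simple groups. For solvable groups, given bounds $N$ on the order and $r$ on its prime divisors, we compute the order and a presentation in Monte Carlo time $\sqrt{\beta(G)}\cdot\mathrm{poly}(r,k,\log N)$.

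*Key words:* active learning, black-box groups, query complexity, socle

## 1 Introduction

An agent is placed in an environment with a huge number of states. It has a few actions, and the name of a state reveals nothing but its identity. Bartók, Szepesvári and Zilles [9] studied this situation when the environment is the Cayley graph of a group. They asked when the agent can learn which action sequences are equivalent after seeing very few states. They obtained positive answers for several families with specially chosen actions, and a negative answer for dihedral groups. For arbitrary actions they left the question open even for abelian groups.

We answer this question for all finite groups when the cost is the number of observations. This is the usual measure for membership queries [2]. We also treat the stricter model in which each new experiment must be composed from earlier ones, in the manner of Korf's macro-operators [14]. That is the black-box group model of Babai and Szemerédi [7]. Both differ from the model of [9], which charges for every primitive action. Our lower bound holds there too, but we transfer the upper bound to that model only for abelian groups.

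Two obstacles to learning are classical. If $G=\mathbb Z_p$ and the second action is an unknown multiple of the first, the agent needs about $\sqrt p$ observations (Shoup [19]). If $G=\mathbb Z_2^n$ and one action is an unknown sum of the others, it needs about $2^{n/2}$ (Simon [20]; see also [7]). One might expect any large section of either kind to make a group hard to learn. We show that only the socle matters, that is, the product of the minimal normal subgroups. The relevant parameter is the *width* $\beta(G)$ of Definition 3.

Our results are as follows (Theorem 4 and Corollary 5).

- One agent, with no prior information and unlimited computation, converges to every finite group within $\sqrt{\beta(G)}\cdot\mathrm{poly}(k,\log|G|)$ experiments.
- Once one redundant action is allowed, every $G$ requires $\sqrt{\beta(G)}-1$ experiments for some choice of actions.
- Hence a class of finite groups can be learned from arbitrary generators with $\mathrm{poly}(k,\log|G|)$ experiments exactly when its width is polylogarithmic. The same criterion holds for black-box operations when $|G|$ is known.

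For solvable groups with small prime divisors and small width, we also obtain polynomial running time (Theorem 16).

The main difficulty is that a group of small width can have many layers, and its quotients and subgroups can have exponential width. A recursion through the layers would multiply the cost at each of them. We avoid this by reducing the learning of any group to finding relations inside its abelian normal subgroups. This reduction is used at only two levels: for the action of $G$ on the composition factors of such a subgroup, and then for $G$ itself.

The closest results concern abelian groups. Extending Pohlig and Hellman [16], Teske [22] and Sutherland [21] compute discrete logarithms in an abelian $p$-group of rank $d$ with $p^{d/2}\,\mathrm{polylog}|G|$ operations. This is essentially the abelian case of our bound. For nonabelian groups, Beals and Babai [4,10] recover much of the normal structure of a black-box group, with the abelian layers as the remaining obstacle. Luks [15] and Babai, Beals and Seress [5] handle these layers in matrix groups, where linear algebra is available.

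We use the blind descent of [4,10], Berlekamp's splitting by traces [11], and the idea, familiar from the MeatAxe [13], of studying a module through operators of small rank. Random relations have been used to check a claimed group by Aaronson and Kuperberg [1]. Balister, Illingworth, Scott and Tamitegama [8] reconstruct a whole labelled multiplication table with $(1+o(1))|G|$ queries, and remark that identifying only the isomorphism type has received little attention. Since $O(\log|G|)$ random elements generate $G$ with high probability, Theorem 4 also bounds that problem.

Section 2 fixes notation, and Section 3 gives the model and the main theorem. Section 4 contains the lower bound and the reduction. Section 5 treats abelian normal subgroups, and Section 6 gives applications.

## 2 Preliminaries

Logarithms are to base 2. A *marked group* is a group with an ordered tuple of generators. Two marked groups are identified if the same words are trivial in both. Quotients of marked groups respect the marking. A *straight-line program* builds a word from the generators by successive products and inversions. We write $y^e=y_1^{e_1}\cdots y_t^{e_t}$.

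We use standard representation theory and five further facts.

- **(F1)** In a marked group of order at most $N$, every element has a straight-line program of length at most $(1+\log N)^2$ [7].
- **(F2)** For all $t,N,\varepsilon$ there is an efficiently samplable distribution on straight-line programs in $t$ letters, of length $\mathrm{poly}(t,\log N,\log(1/\varepsilon))$, with the following property. In every marked group with $t$ generators and order at most $N$, the value is within total variation distance $\varepsilon$ of uniform [3,12]. The distribution does not depend on the group, because these algorithms never test equality.
- **(F3)** There are at most $2^{O(\log^3N)}N^t$ marked groups with $t$ generators and order at most $N$. This follows from Pyber's enumeration [17].
- **(F4)** For a nonabelian finite simple group $T$ and any prime $r$, a proportion at least $c/\log|T|$ of the elements have order prime to $r$. Here $c>0$ is absolute [6].
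- **(F5)** Every nonabelian finite simple group has a proper subgroup with at most $c_0$ double cosets, where $c_0$ is absolute.

Fact (F5) follows from the classification. Take a point stabilizer in an alternating group, and the stabilizer of a singular point in a classical group. These have at most three double cosets. In an exceptional group take a Borel subgroup, whose double cosets are indexed by the Weyl group. Only finitely many groups remain.

## 3 A model of learning by experiments

### 3.1 Agents

The target is a finite marked group $(G;g_1,\dots,g_k)$. The states are the elements of $G$, with arbitrary distinct names. Action $a_j$ multiplies the current state by $g_j$ on the right.

**Definition 1 (Experiments)** The agent sees the name of its initial state. In one *experiment* it performs a finite action sequence and sees the name of the final state. It *learns* the target within $T$ experiments if its hypothesis is the correct marked group from experiment $T$ onwards. It learns *finitely* if it stops with the correct marked group.

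A correct hypothesis solves the word problem, as required in [9]. Inverses and resets need not be assumed. For each $j$, perform $a_j^M$ with $M=(2^{2^i})!$ for $i=0,1,\dots$, until the state does not change. Then $a_j^{M-1}$ inverts $a_j$. After these $O(k\log\log(4|G|))$ experiments, the agent can evaluate any word in the actions and their inverses in one experiment, relative to a fixed origin.

**Definition 2 (Operations)** An *operation* evaluates an action, the product of two previously evaluated words, or the inverse of such a word.

Thus every operation is an experiment, and counting operations gives the black-box model.

### 3.2 Width

**Definition 3 (Width)** For an abelian minimal normal subgroup $V$ of $G$, let $\mathrm{Hom}_G(V,G)$ be the set of homomorphisms $V\to G$ that commute with conjugation by $G$. The *width* $\beta(G)$ is the maximum of $|\mathrm{Hom}_G(V,G)|$ over all such $V$. Let $p(G)$ be the largest prime dividing the order of an abelian normal subgroup. Both are $1$ if there is no such $V$.

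If the simple module $V$ has endomorphism field $\mathbb F_q$ and occurs $m$ times in the socle, then $|\mathrm{Hom}_G(V,G)|=q^m$. In particular $p(G)\le\beta(G)$.

**Theorem 4** *There is a polynomial $P$ for which the following statements hold. Agents are deterministic, and their computation time is unrestricted.*

1. *One agent learns every finite marked group $G$ within $\sqrt{\beta(G)}\,P(k+\log|G|)$ experiments. Given a bound $N\ge|G|$, it can learn finitely within $\sqrt{\beta(G)}\,P(k+\log N)$ experiments.*
2. *Given $|G|$, one agent learns every finite marked group $G$ finitely with $(\sqrt{\beta(G)}+p(G))\,P(k+\log|G|)$ operations.*
3. *Suppose $G$ can be generated by $k-1$ elements. An agent that learns every marking of $G$ by $k$ generators within $T$ experiments has $T\ge\sqrt{\beta(G)}-1$, even if it knows $G$ as an abstract group.*

Taking $k=\lfloor\log|G|\rfloor+1$ in the third statement gives the criterion.

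**Corollary 5** *A class of finite groups can be learned from arbitrary generators with $\mathrm{poly}(k,\log|G|)$ experiments if and only if $\beta(G)$ is bounded on the class by a polynomial in $\log|G|$. The same holds for operations if $|G|$ is given.*

## 4 An analysis of the model

### 4.1 The lower bound

The argument is a common form of those in [19,20].

**Proof of Theorem 4.3** Assume $\beta=\beta(G)>1$, and let $V$ attain the width. Fix generators $g_1,\dots,g_{k-1}$ of $G$ and $1\ne v\in V$. Mark $\widehat G=V\rtimes G$ by $g_1,\dots,g_{k-1},v$.

Each $\theta\in\mathrm{Hom}_G(V,G)$ gives an epimorphism $\widehat G\to G$, $(u,g)\mapsto\theta(u)g$, and hence a marking of $G$. Its kernel is $\{(u,\theta(u)^{-1}):u\in V\}$. Distinct maps $\theta$ agree only at $1$, because $V$ is a simple module. So the kernels are nontrivial and intersect pairwise trivially. The $\beta$ marked groups are therefore distinct, and any two distinct elements of $\widehat G$ are identified in at most one of them.

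Answer $T$ experiments according to $\widehat G$. The $T+1$ observed states rule out at most $\binom{T+1}2$ of the markings. Every other marking is consistent with the answers under a suitable naming of its states. At most one may remain, so $\binom{T+1}2\ge\beta-1$. This implies $T\ge\sqrt\beta-1$. □

### 4.2 Finding simple and abelian subgroups

For the upper bounds we first construct a randomized agent that knows $N\ge|G|$. Fix $\varepsilon>0$. Until the end of Section 5, *poly* denotes a fixed polynomial in $k$, $\log N$ and $\log(1/\varepsilon)$. A procedure is *cheap* if it uses poly operations and poly computations of element orders, and errs with probability at most $\mathrm{poly}\cdot\varepsilon$.

If $|G|$ is known, an element order costs poly operations, by factoring $|G|$. If only $N$ is known, it costs poly experiments. Indeed, binary search finds the least $j\le N$ with $x^{\mathrm{lcm}(1,\dots,j)}=1$. For $x\neq1$, this is the largest prime power dividing the order of $x$. Replace $x$ by $x^j$ and repeat.

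A quotient $X=G/C$ is *accessible* if membership in $C$ has a cheap test. Orders in $X$ are then cheap as well. A *random word* is drawn from (F2) with order bound $N^2$ and accuracy $\min(\varepsilon,c/(2\log N),1/6)$.

Subgroups are given by generators. After each construction we replace these by $O(\log N+\log(1/\varepsilon))$ random elements of the subgroup, so lists do not grow. Normal closures are cheap: adjoin the conjugates by the ambient generators and shorten the list, $\lceil\log N\rceil$ times. Hence commutator subgroups of normal subgroups are cheap too.

In the next three lemmas, $X$ is accessible and $t\le\mathrm{poly}$.

**Lemma 6** *Let $L=\langle y_1,\dots,y_t\rangle\le X$. If a marked quotient $Q$ of $L$ is known, generators for the kernel of $L\to Q$ can be found cheaply.*

**Proof** Fix a program from (F1) for each element of $Q$. Let $s(w)$ be the program for the value of the word $w$ in $Q$. If $w$ is random, then $w\,s(w)^{-1}$ is nearly uniform in the kernel. □

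Simple groups can be identified from element orders alone.

**Lemma 7** *Suppose $y_1,\dots,y_t$ generate a nonabelian simple subgroup $T$ of $X$. With probability at least $1-\varepsilon$, the orders of some number $s\le\mathrm{poly}$ of random words identify $T$ among all marked nonabelian simple groups of order at most $N$.*

**Proof** No single element order has probability greater than $1-c/\log N$ in $T$. For an order greater than $1$, apply (F4) to one of its prime divisors. For order $1$ this is clear, after decreasing $c$ if necessary.

Let $T'$ be a different marked simple group. The two kernels are distinct maximal normal subgroups of the free group, so the pairs of corresponding generators generate $T\times T'$. A random word is nearly uniform in this product. Its two orders therefore differ with probability at least $c/(2\log N)$. A union bound using (F3) completes the proof. □

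**Lemma 8** *Given a normal subgroup $K\ne1$ of $X$, one can cheaply find in $K$ either a nontrivial abelian normal subgroup of $X$ or a nonabelian simple subnormal subgroup of $X$.*

**Proof** Maintain a nontrivial subnormal subgroup $L$, initially $K$. While $L$ is nonabelian, perform the following round. Form a list containing the nontrivial elements among:

- the commutators of the generators of $L$;
- the powers $x^{\mathrm{ord}(x)/r}$, for $8s$ random words $x$ and all primes $r\mid\mathrm{ord}(x)$, with $s$ as in Lemma 7;
- the output of Lemma 6 for the group, if any, that Lemma 7 returns when run on $L$ as though $L$ were simple.

*Claim. If $L$ is not simple, then with probability at least $1/2$ some element of the list lies in a proper normal subgroup of $L$.*

Let $R\neq1$ be a maximal normal subgroup of $L$. If $L/R$ is abelian, a commutator works. Otherwise let $\eta$ be the probability that a random word has different orders in $L$ and $L/R$.

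If $\eta\ge1/(4s)$, this happens for one of the $8s$ words with probability at least $1-e^{-2}$. For that word, one of the listed powers lies in $R$. If $\eta<1/(4s)$, then with probability at least $3/4$ all orders used by Lemma 7 are those of $L/R$. Apart from their small error probabilities, Lemma 7 then returns $L/R$ and Lemma 6 returns generators of $R$. This proves the claim.

Now merge the list by blind descent [4,10]. Replace two entries $x,y$ by one nontrivial element, as follows. If their normal closures in $L$ do not commute, take a nontrivial commutator of generators of these closures. It lies in both closures. If they commute, take $y$ when $y$ is central in $L$, and $x$ otherwise. In the commuting case the chosen element always has proper normal closure.

Thus the property in the claim survives merging. Replace $L$ by the normal closure in $L$ of the last remaining element.

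Each successful round at least halves $|L|$. After $O(\log N+\log(1/\varepsilon))$ rounds, $L$ is abelian or simple, except with the permitted error probability. An abelian subnormal subgroup lies in the Fitting subgroup, so its normal closure in $X$ is nilpotent. In that case return the last nontrivial term of the derived series of this closure. □

### 4.3 A reduction to abelian normal subgroups

**Definition 9 (Solver)** A *solver* for $X$ takes poly many elements $y_1,\dots,y_t$ lying in a common abelian normal subgroup of $X$. It returns their relation lattice $\{e\in\mathbb Z^t:y^e=1\}$.

This lattice has index at most $N$. So it, and every lattice containing it, has a basis with entries in $[0,N]$.

**Proposition 10** *An accessible quotient $X$ can be learned cheaply, apart from poly calls to a solver for $X$.*

**Proof** Maintain a known marked quotient $Q=X/K$, initially trivial. Lemma 6 supplies generators of $K$. While $K$ is nonabelian, we learn the action of $X$ on a group $W$ on which $K$ acts nontrivially. We then replace $Q$ by the image of $X$ in $Q\times\mathrm{Aut}(W)$. This at least doubles $|Q|$.

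Put $Z=Z(K)$. A word belongs to $Z$ exactly when it is trivial in $Q$ and commutes with the generators of $K$. So $X/Z$ is accessible. Apply Lemma 8 to $K/Z$.

*Case (a): it returns a nonabelian simple subnormal subgroup.* The distinct conjugates $T_1,\dots,T_m$ of this subgroup commute and generate their direct product $W$. In particular $m\le\log N$. Two conjugates are equal exactly when they do not commute, so we can enumerate them and see how the $g_j$ permute them.

For each $i$, take the generators of $T_i$, together with all conjugates of generators of the $T_l$ by the $g_j$ that land in $T_i$. Apply Lemma 7 to this tuple. This determines $W$ and the automorphism induced by each $g_j$. The action of $K$ is nontrivial because $W\le K/Z$ is nonabelian.

*Case (b): it returns an abelian normal subgroup.* Let $W$ be the normal closure in $X$ of lifts of its generators. Then $W\le K$ and $W\not\le Z$, so $K$ acts nontrivially on $W$. Also $[W,W]\le W\cap Z\le Z(W)$. Let $y_1,\dots,y_t$ consist of generators of $W$ and their conjugates by the $g_j$. It suffices to learn the marked group $(W;y)$.

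Commutators in $W$ are bilinear. Hence $y^e\in Z(W)$ exactly when
$$\prod_i[y_i,y_l]^{e_i}=1\qquad\text{for every }l.$$
The group $Z(W)$ is abelian and normal in $X$. One solver call on the commutators therefore gives the lattice $\Lambda$ of these vectors $e$. Let $z_1,\dots,z_t$ be the elements $y^e$ for a basis of $\Lambda$. A second call gives all relations among the $z_i$ and the commutators.

A word in the $y_i$ can be trivial only if its vector of exponent sums lies in $\Lambda$. If it does, rewrite the word in the free nilpotent group of class two as a product of powers of the $z_i$ and the commutators. The second lattice decides whether this product is trivial. So $(W;y)$ is known.

*The final step.* Suppose $K$ is abelian, with generators $u_1,\dots,u_t$. For a word $w$, take $s(w)$ from the proof of Lemma 6. One solver call finds the lexicographically least $e\in[0,N)^t$ such that $w=u^e s(w)$ in $X$. The word $\nu(w)=u^e s(w)$ depends only on the value of $w$ in $X$.

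Collect the relations $w=\nu(w)$ for poly many random words. Let $X'$ be a marked group of order at most $N$ that is not a quotient of $X$. The subgroup $Y\le X\times X'$ generated by corresponding pairs of generators has order at least $2|X|$. If $w=\nu(w)$ holds in $X'$, it holds in $Y$. The value of $w$ in $Y$ then belongs to a fixed set of at most $|X|$ elements. This has probability at most $2/3$.

By (F3), except with probability $\varepsilon$, the marked groups of order at most $N$ satisfying all collected relations are exactly the quotients of $X$. Return the largest. □

## 5 Learning abelian normal subgroups

It remains to construct a solver for $G$. The key step is to learn the composition factors of a module whose vectors the agent can manipulate but whose coordinates it cannot read. This step makes no assumption on the width.

### 5.1 Composition factors

Let $U\ne0$ be an elementary abelian normal $p$-subgroup of $G$, given by generators and written additively. Put $n=\lfloor\log N\rfloor\ge\dim U$. Conjugation makes $U$ an $\mathbb F_pG$-module. A linear combination of poly many constructed group elements can be applied to a vector with poly operations.

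**Lemma 11** *The eigenvalues of $h\in G$ on $U$ can be found with poly experiments. If $|G|$ is known, they can be found with $p\cdot\mathrm{poly}$ operations.*

**Proof** Replace $h$ by its $p'$-part, which has the same eigenvalues and acts semisimply. Let $f$ be the product of the irreducible factors of its minimal polynomial found so far. If $f(h)U=0$, we are done. Otherwise take $0\ne v\in f(h)U$. It suffices to find one irreducible factor of the annihilating polynomial of $v$.

*Experiments.* List all monic irreducible polynomials of degree at most $n$ as $f_1,f_2,\dots$. The logarithm of their number is at most poly. Binary search finds the least $j$ with $f_1(h)\cdots f_j(h)v=0$, and $f_j$ is a required factor.

*Operations.* The module $\mathbb F_p[h]v$ is a product of fields. Choose uniformly $d\in\{1,\dots,n\}$, $a\in\mathbb F_p$, and a polynomial $b$ of degree less than $n$. Put
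$$\tau=a+\sum_{i<d}b(h)^{p^i}=a+\sum_{i<d}b(h^{p^i}).$$
The last expression has poly many terms. Replace $v$ by $\tau v$ unless $\tau v=0$.

Suppose at least two fields remain. With probability $1/n$, the first has degree $d$. The images of $b$ in the two fields are independent and uniform. Given $a$, the first component of $\tau$ is $a$ plus a trace, so it vanishes with probability $1/p$. The second is nonzero with probability at least $1-1/p$, averaging over $a$. So a field is removed with probability at least $1/(2pn)$.

After $p\cdot\mathrm{poly}$ trials, one field $\mathbb F_p(\lambda)$ remains, with $h$ acting as $\lambda$. Its degree is the least $d\ge1$ with $h^{p^d}v=hv$. For each $j<2d$, find $\mathrm{Tr}(\lambda^j)$ by comparing $\sum_{i<d}h^{jp^i}v$ with the $p$ multiples of $v$. The trace form is nondegenerate, so these values determine the minimal polynomial of $\lambda$. □

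The next lemma prunes a list of candidate modules.

**Lemma 12** *Let $y_1,\dots,y_t\in G$, with $t\le\mathrm{poly}$, and regard $U$ as a module for the free algebra $\mathbb F_p\langle x_1,\dots,x_t\rangle$. Suppose a list of poly many simple modules of dimension at most $n$ contains all its composition factors. Then one can cheaply decide which members occur.*

**Proof** Remove repetitions and fix a member $V$. By the density theorem, some element $a$ of the free algebra acts as the identity on $V$ and as zero on the other members. Their joint image algebra has dimension $\Delta\le\mathrm{poly}$. So $a$ can be chosen with at most $\Delta$ monomials, each of degree less than $\Delta$. Now $V$ occurs exactly when $a^nU\ne0$. Test this on the generators of $U$. □

We also apply this lemma to lists over $\overline{\mathbb F}_p$. Replace each member by the simple $\mathbb F_p$-module belonging to its Galois orbit, and discard those of dimension greater than $n$.

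Short lists come from the following purely algebraic statement.

**Lemma 13** *For every finite group $L\ne1$ and every $n$, there are a proper subgroup $M$ and an element $h\in L$ with the following property. Let $\overline U$ be an $\overline{\mathbb F}_pL$-module of dimension at most $n$. The isomorphism types of its composition factors over $M$, together with the eigenvalues of $h$, determine a list of $O(n^3)$ simple $L$-modules containing all its composition factors.*

**Proof** Take a maximal normal subgroup $R$ of $L$.

Suppose first that $L/R$ is nonabelian or has order at most $n$. Using (F5) in the former case and $M=R$ in the latter, choose a proper subgroup $M$ with $\rho\le\max(c_0,n)$ double cosets. Let $Y$ be the direct sum of the distinct composition factors of $\overline U$ over $M$. List the simple $L$-modules $V$ all of whose composition factors over $M$ occur in $Y$.

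Each such $V$ admits nonzero $M$-maps $Y\to V$ and $V\to Y$. Frobenius reciprocity gives $L$-maps
$$\mathrm{Ind}_M^LY\twoheadrightarrow V\hookrightarrow\mathrm{Ind}_M^LY .$$
For pairwise nonisomorphic $V$, the images of these composites form a direct sum. The composites are therefore linearly independent. By Mackey's formula, the list has at most
$$\dim\mathrm{End}_L(\mathrm{Ind}_M^LY)\le\rho(\dim Y)^2\le\rho n^2$$
members.

Otherwise $L/R$ has prime order $r>n$. Take $M=R$ and $h\notin M$. Let $V$ be a composition factor of $\overline U$. Since $\dim V<r$, Clifford's theorem shows that $V$ is homogeneous over $M$. Hence $\mathrm{End}_M(V)$ is a full matrix algebra.

Conjugation by $h$ is an inner automorphism of this algebra. A matrix inducing it commutes with both $M$ and $h$, so it is scalar. Thus $\mathrm{End}_M(V)=\mathrm{End}_L(V)$, and $V$ is simple over $M$. Any two extensions of this $M$-module differ by a scalar factor on $h$. At most $n$ extensions have all their $h$-eigenvalues among those on $\overline U$. This leaves at most $n^2$ candidates in total. □

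**Proposition 14** *The composition factors of $U$, with matrices for $g_1,\dots,g_k$, can be found up to isomorphism and multiplicity by a cheap procedure and poly calls to Lemma 11.*

**Proof** Let $U^{ss}$ be the direct sum of the composition factors. Let $C$ be the kernel of the action on $U^{ss}$, and put $H=G/C$. An element with normal closure $L$ lies in $C$ exactly when $[U,L,\dots,L]=0$, with $n$ copies of $L$. So $H$ is accessible.

We first construct a solver for $H$. Suppose $y_1,\dots,y_t$ lie in an abelian normal subgroup of $H$. By Clifford's theorem this subgroup acts semisimply on $U^{ss}$, hence diagonally after extension to $\overline{\mathbb F}_p$. Its action is faithful. Therefore the joint eigenvalue tuples $(\lambda_1,\dots,\lambda_t)$ determine the relation lattice.

These tuples also describe the composition factors of $U$ under lifts of the $y_i$. We find them one coordinate at a time. The tuples for $y_1,\dots,y_i$ and the eigenvalues of $y_{i+1}$ give at most $n^2$ candidates, which Lemma 12 prunes.

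Proposition 10 now learns the marked group $H$. Using Lemma 13, choose a chain
$$H=L_0>L_1>\dots>L_m=1,\qquad m\le\log N,$$
and the accompanying elements $h_i\in L_i$. By (F1), we can construct these elements and at most $\log N$ generators of each $L_i$. For $L_0$ use the given generators.

The composition factors over $L_m$ are trivial. Given those over $L_{i+1}$, compute the eigenvalues of $h_i$, form the list of Lemma 13, and prune it with Lemma 12. This gives those over $L_i$. Continue up to $L_0$. □

### 5.2 Relations

The width enters only in the following proposition.

**Proposition 15** *There is a solver for $G$ using $\sqrt{\beta(G)}\cdot\mathrm{poly}$ experiments. If $|G|$ is known, there is one using $(\sqrt{\beta(G)}+p(G))\cdot\mathrm{poly}$ operations.*

**Proof** Let $y_1,\dots,y_t$ lie in an abelian normal subgroup, written additively. Maintain a lattice $\Lambda$ containing the relation lattice, initially $\mathbb Z^t$. Let $B$ be its image in the group. If $B=0$, we are done. Otherwise we construct a homomorphism from $B$ onto a nonzero elementary abelian group of order at most $\beta(G)$.

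First multiply $B$ by an integer so that it becomes nonzero of prime exponent $p\le p(G)$. The orders of its generators tell us how. Let $U$ be its normal closure, and apply Proposition 14.

Let $\mathcal R=\mathbb F_p\langle x_1,\dots,x_k\rangle$, and let $J$ be the common annihilator of the composition factors of $U$. Then $J^nU=0$, and $\mathcal R/J$ is semisimple of dimension at most $n^2$. Choose monomials $b_1=1,b_2,\dots$ of degree less than $n^2$ forming a basis of $\mathcal R/J$. Write
$$x_jb_i=\sum_l c_{ijl}b_l+r_{ij},\qquad r_{ij}\in J.$$
The $r_{ij}$ generate $J$ as a left ideal. Indeed, the left ideal they generate, plus the span of the $b_l$, contains $1$ and is closed under left multiplication.

While $r_{ij}B\ne0$ for some $i,j$, replace $B$ by $r_{ij}B$. This happens fewer than $n$ times. Afterwards $B\ne0$ and $JB=0$, so $B$ lies in the sum $S$ of the simple submodules of $U$. These submodules are minimal normal subgroups of $G$.

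Write $1\in\mathcal R/J$ as a sum of primitive orthogonal idempotents. One of them, $e$, satisfies $eB\neq0$. It annihilates all simple modules except one, say $V$, and $|eV|=q=|\mathrm{End}_G(V)|$. If $V$ occurs $m$ times in $S$, then
$$|eB|\le|eS|=q^m\le\beta(G).$$

Composing these steps gives a nonzero linear map $\alpha:\Lambda/p\Lambda\to eS$, which can be evaluated with poly operations. Evaluate it at uniformly random points until two values coincide. Except with probability $\varepsilon$, this takes $O(\sqrt{\beta(G)\log(1/\varepsilon)})$ trials. Conditional on all the values, the difference of the two colliding points is uniform in $\ker\alpha$. So $O(t+\log(1/\varepsilon))$ repetitions span the kernel.

Replace $\Lambda$ by the preimage of this kernel. It is a proper sublattice and still contains the relation lattice. Hence there are at most $\log N$ rounds. □

**Proof of Theorem 4.1 and 4.2** Combine Propositions 10 and 15. Choose $\log(1/\varepsilon)$ to be a sufficiently large multiple of $(k+\log N)^3$. By (F3), the probability of error or excessive cost, summed over all marked groups of order at most $N$ with $k$ generators, is less than one. In the second statement we sum over groups of order exactly $N=|G|$.

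The agent uses state names only to test equality. Thus one choice of its random bits works for all these groups. It gives a finite decision tree with the claimed costs, and exhaustive search finds such a tree. This proves both assertions about finite learning.

If no bound is given, run the trees for $N_j=2^{2^j}$, $j\ge0$, in parallel. Give tree $j$ one experiment in every $2^{j+1}$, and abandon a tree if the observations leave it. Always output the answer of the highest tree that has finished.

Let $j_0$ be least with $N_{j_0}\ge|G|$. Then $2^{j_0}\le\max(1,2\log|G|)$, so tree $j_0$ finishes within the stated bound, after enlarging $P$. From then on every output comes from a tree with $N_j\ge|G|$, and is correct. □

## 6 Efficiently learnable classes and games

### 6.1 Solvable groups in polynomial time

For solvable groups with small prime divisors, the exhaustive searches can be removed. We use two published algorithms.

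- Membership in a solvable matrix group over $\mathbb F_p$ can be decided in time polynomial in the input size and the largest prime dividing the group order (Luks [15]).
- Composition factors of an explicit module over $\mathbb F_p$, and primitive idempotents of an explicit semisimple algebra, can be computed in time polynomial in $p$ and the input size (Rónyai [18]).

**Theorem 16** *Let $G$ be a solvable black-box group with $k$ generators. Given $N\ge|G|$ and a bound $r$ on the primes dividing $|G|$, a Monte Carlo algorithm computes $|G|$ and a power-conjugate presentation of $G$ in time $\sqrt{\beta(G)}\cdot\mathrm{poly}(r,k,\log N)$.*

**Proof** Element orders are computed from the multiple $\prod_{p\le r}p^{\lfloor\log N\rfloor}$ of $|G|$.

We first replace Proposition 10. Let $X$ be an accessible quotient with a solver, and let $K\ne1$ be normal in $X$. We construct a homomorphism $\varphi$ on $K$ with three properties:

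- it can be evaluated in polynomial time, using the solver;
- its kernel is a proper subgroup of $K$, normal in $X$;
- membership in subgroups of $\varphi(K)$ can be decided in polynomial time, using the solver.

If $K$ is abelian, take the identity map. Otherwise take the last term of the derived series of $K$ that is not central in $K$. It is nilpotent of class at most two. Let $W$ be one of its Sylow subgroups not centralized by $K$, say for the prime $p$. The two solver calls of Case (b), followed by integer linear algebra, give coordinates for any given elements in the Frattini quotient $W/\Phi(W)$.

If $K$ acts nontrivially on $W/\Phi(W)$, let $\varphi$ be this action, and use Luks's algorithm. Otherwise $K$ induces a $p$-group of automorphisms of $W$. The series $W,[W,K],[W,K,K],\dots$ therefore reaches $1$. Let $z_1,\dots,z_t$ generate its last term not centralized by $K$. Then
$$\varphi(x)=([z_1,x],\dots,[z_t,x])$$
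is a homomorphism into $Z(K)^t$. Its kernel is the centralizer of that term in $K$, and the solver decides membership in subgroups of its image.

Given $\varphi$, use membership tests to refine the derived series of $\varphi(K)$ to a composition series, keeping preimages of its generators. Trying at most $r$ exponents per step puts any element of $\varphi(K)$ in normal form. This gives a presentation of $\varphi(K)$ and expressions for the images of the generators of $K$. Evaluate these relations in $K$ and take the normal closure to obtain $\ker\varphi$. Iterating from $K=X$ gives a composition series of $X$, a procedure for normal forms, and a power-conjugate presentation.

It remains to implement the solver for $G$. Lemmas 11 and 12 take polynomial time, using the operations version of Lemma 11. In the solver for $H$ in Proposition 14, candidate tuples come from factoring polynomials over finite fields. Their relation lattices come from the Pohlig–Hellman algorithm [16], since all relevant primes are at most $r$.

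Apply the preceding construction to $H$, and use its composition series in place of Lemma 13. Every composition factor of $U$ over $L_i$ occurs in the module induced from some composition factor over $L_{i+1}$. The index is at most $r$. The presentation lets us write down these induced modules, and Rónyai's algorithm decomposes them. This supplies the lists for Lemma 12. The rest of Proposition 15 consists of linear algebra, computing idempotents, and finding collisions by sorting. □

### 6.2 Counting every action

In [9], learning is *efficient* if the number of primitive actions is polynomial in $\log|G|+\sum_j\sigma(a_j)$, where $\sigma$ denotes order. The following corollary settles the question left open there for abelian groups. Let $e(G)$ be the largest prime power that is the order of an element.

**Corollary 17** *A class of finite abelian groups is learnable efficiently from arbitrary generators, in the sense of [9], if and only if $\beta(G)$ is bounded on the class by a polynomial in $\log|G|+e(G)$. In that case it is learnable finitely efficiently.*

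**Proof** For necessity, apply Theorem 4.3 with a basis of elements of prime-power order. The additional generator has order at most $e(G)$, so the orders sum to at most $(1+\log|G|)e(G)$. Each primitive action is an experiment.

For sufficiency, determine the orders of the actions and put $N=\prod_j\sigma(a_j)$. By commutativity, every experiment can be shortened to fewer than $\sum_j\sigma(a_j)$ actions. Moreover $e(G)\le\max_j\sigma(a_j)$. Apply Theorem 4.1. □

### 6.3 Games

Any group without nontrivial abelian normal subgroups has width $1$. This includes the alternating and symmetric groups of degree at least five, which arise from the Hungarian Rings puzzle in [9]. They can be learned with $\mathrm{poly}(k,\log|G|)$ experiments from any generators.

In a $p$-group, the width is the number of central solutions of $x^p=1$. So every nontrivial $2$-group with cyclic centre has width $2$, whatever its derived length or the ranks of its sections.

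**Example 18** Consider a ring of $n\ge2$ lamps that can be rotated and switched. Its group is $\mathbb Z_2\wr\mathbb Z_n$. The base group $\mathbb F_2[x]/(x^n-1)$ is its own centralizer, so it contains all minimal normal subgroups. Its socle contains each module $\mathbb F_2[x]/(f)$ once, for $f$ an irreducible divisor of $x^n-1$.

The width is therefore $2^d$, where $d$ is the multiplicative order of $2$ modulo the odd part of $n$. For $n=2^j$ or $n=2^j\pm1$, polynomially many experiments in $n$ and $k$ suffice. For $n=3^j$, some choice of three actions requires at least $2^{n/3}-1$.

**Example 19** The group of maps $x\mapsto ax+b$ on $\mathbb F_{2^n}$, with $a\ne0$, has width $2^n$. Adjoining the action $x\mapsto x^2$ reduces the endomorphism field of the translation subgroup to $\mathbb F_2$, and the width to $2$. So one new action lowers the worst-case number of experiments from exponential to polynomial in $n$. This holds even when $2^n-1$ is prime and the group has a cyclic composition factor of that order.

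## 7 Conclusions

When redundant generators are allowed, the socle determines the worst-case number of experiments needed to learn any finite group, up to a factor polynomial in $k$ and $\log|G|$. Large abelian sections outside the socle cause no further difficulty.

Three questions remain. We do not know whether the term $p(G)$ in Theorem 4.2 can be removed. We do not know whether Theorem 16 extends to nonsolvable groups. Finally, small width alone does not bound the number of primitive actions: the argument of [9] for two reflections applies to dihedral $2$-groups, which have width $2$ from order $8$ onwards. It would be interesting to know whether small width suffices for all finite groups once the diameter and all element orders are also polylogarithmic.
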